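\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Mat}{\mathrm{M}}
\DeclareMathOperator{\rank}{rank}
\title{Elementary Proof of the Upper Bound of Bayesian Generalization Error
in Non-Negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative matrix factorization (NMF) is a singular statistical model, and its
Bayesian generalization error is governed by its real log canonical threshold.
Hayashi and Watanabe bounded this threshold from above and showed that their bound is
exact when the inner dimensions are one.
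However, their proof and its later refinements rely on blow-ups or analytic normal forms.
In this paper, we prove both assertions by elementary analysis.
The bound follows from one explicit family of exact factorizations and the divergence of
$\int_0^1 \mathrm{d}r/r$, and the exact value follows from one triangular change of variables.
\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) \cite{Paatero,Lee} describes a data matrix by a
product $XY$ of two matrices with non-negative entries. It is a standard tool for
extracting features from images, texts, and signals. Since many pairs $(X,Y)$ have the
same product, NMF is a singular statistical model.

For such a model, the expected Bayesian generalization error with $n$ samples is
asymptotically $\lambda/n$, where $\lambda$ is the real log canonical threshold (RLCT)
\cite{Watanabe}. RLCTs are usually found by resolution of singularities, as was done for
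reduced rank regression \cite{Aoyagi}, and they are used in model selection \cite{Drton}.

The first upper bound of the RLCT of NMF is due to Hayashi and Watanabe \cite{HW}.
They compute the RLCT of the redundant components by blow-ups, compute that of each true
component by an induction on the matrix size, and combine the results by the additivity
and monotonicity of RLCTs. This scheme was refined by means of the case of inner dimension
two \cite{HW2} and was extended to gamma priors \cite{Hayashi}.
Recently Hayashi, Maeda, and Esaki \cite{HME} obtained a stronger bound. They use a local
analytic normal form, the formula of \cite{Aoyagi}, and the earlier result on the
redundant components.

In this paper, we give a short proof of the Main Theorem of \cite{HW} that uses none of
these tools. We do not decompose the square error or compute the RLCTs of its parts.
We only count the entries of $(X,Y)$ that can be chosen freely while the product stays
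equal to the true matrix. The principle that a large family of true parameters forces a
small RLCT is well known; see \cite[Chapter 7]{Watanabe}, and \cite{Kurumadani} for a
refinement. Our contribution is the observation that a one-sided form of it, valid on the
boundary of the parameter set, gives the whole inequality at once.

The second section states the Main Theorem. The third section prepares two short lemmas,
and the fourth completes the proof. The fifth section, on which the proof does not depend,
compares it with the original one and examines the assumptions and the tightness of the bound.

\section{Framework and Main Result}

This section recalls the statistical background and then states the theorem.

\subsection{Framework of Bayesian Learning}

Let $W_1,\ldots,W_n$ be independent observations from a true density $q(W)$. Given a model
$p(W|\theta)$ and a prior $\varphi(\theta)$, the predictive density $p^*(W)$ is the
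posterior mean of $p(W|\theta)$. Put
\[
G=\int q(W)\log\frac{q(W)}{p^*(W)}\dd W,\qquad
D(\theta)=\int q(W)\log\frac{q(W)}{p(W|\theta)}\dd W .
\]
The random variable $G$ is the generalization error. When the model contains $q$ and
satisfies the standard conditions of singular learning theory \cite{Watanabe}, the function
$\int D(\theta)^z\varphi(\theta)\dd\theta$ continues meromorphically from
$\mathrm{Re}(z)>0$ to $\mathbb{C}$, and its poles are negative rational numbers.
If $-\lambda$ is the largest one, then
\begin{equation}\label{eq:gen}
\mathbb{E}[G]=\frac{\lambda}{n}+o\left(\frac1n\right).
\end{equation}
These facts explain the interest of the Main Theorem, but are not used to prove it.

\subsection{Main Theorem}

We write $\Mat(M,N,C)$ for the set of $M\times N$ matrices with entries in $C$, and
$\|\cdot\|$ for the Frobenius or Euclidean norm. Let $K\subset[0,\infty)$ be compact and
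let $H\geqq H_0\geqq1$. Fix an $M\times H_0$ matrix $A$ and an $H_0\times N$ matrix $B$
with positive entries, and put
\[
\Theta=\Mat(M,H,K)\times\Mat(H,N,K),\qquad \Phi(X,Y)=\|XY-AB\|^2 .
\]
Throughout, the parameter set is understood to leave room around the true factorization:
\begin{itemize}
\item[(A1)] the entries of $A$ and $B$ are interior points of $K$;
\item[(A2)] if $H>H_0$, then $K$ contains an interval $[0,\delta]$ with $\delta>0$.
\end{itemize}
For $K=[0,L]$, this says only that $L$ exceeds the entries of $A$ and $B$.
These conditions are left implicit in \cite{HW}, and (A1) is stated in \cite{HME}.
Section \ref{sec:assume} shows that the theorem is false if either is dropped, and that the
original proof also depends on them. The minimality of $H_0$, which is assumed in
\cite{HW}, will not be needed.

\begin{defi}[{\bf RLCT of NMF} \cite{HW}]\label{def:rlct}
The RLCT of NMF is the number $\lambda$ such that $-\lambda$ is the largest pole of the
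meromorphic continuation of
\[
\zeta(z)=\int_\Theta\Phi(X,Y)^z\dd X\dd Y\qquad(\mathrm{Re}(z)>0).
\]
\end{defi}

As in \cite{HW}, the definition presupposes that the continuation exists and has only real
poles. This is automatic if $K$ is a finite union of intervals \cite[Corollary 2.6]{Lin}.

\begin{thm}[{\bf Main Theorem} \cite{HW}]\label{thm:main}
We have
\[
\lambda\leqq\frac12\left[(H-H_0)\min\{M,N\}+H_0(M+N-1)\right],
\]
with equality if $H=H_0=1$.
\end{thm}

Its statistical consequence is obtained as in \cite{HW}. For the normal model below,
$D=\Phi/2$. Neither a constant factor nor a smooth positive prior changes the RLCT, so
\eqref{eq:gen} gives the following.

\begin{cor}
Let $q(W)\propto\exp(-\|W-AB\|^2/2)$ and $p(W|X,Y)\propto\exp(-\|W-XY\|^2/2)$ be normal
densities. Let $K$ be a finite union of intervals, and let the prior be smooth and positive
on $\Theta$. Then
\[
\mathbb{E}[G]\leqq\frac1{2n}\left[(H-H_0)\min\{M,N\}+H_0(M+N-1)\right]
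+o\left(\frac1n\right),
\]
with equality if $H=H_0=1$.
\end{cor}

\section{Preparation}

The proof uses two lemmas. Since $\Phi$ is a non-zero polynomial, it is positive almost
everywhere. For $s>0$, put
\[
I(s)=\int_\Theta\Phi^{-s}\dd X\dd Y\in(0,\infty].
\]
The first lemma is the standard description of the RLCT by integrability. It is a case of
Landau's theorem (see \cite[Chapter II]{Widder}), whose classical proof we include for
completeness.

\begin{lem}\label{lem:int}
If $I(s)<\infty$, then $\lambda\geqq s$. If $I(s)=\infty$, then $\lambda\leqq s$.
\end{lem}

\begin{proof}
If $I(s)<\infty$, the integral defining $\zeta$ converges and is holomorphic for
$\mathrm{Re}(z)>-s$, so $\lambda\geqq s$.

For the second claim, suppose that $s<\lambda$. Dividing $\Phi$ by a constant does not move
the poles, so we may assume $\Phi\leqq1$. As $\zeta$ has no pole in the disc
$|z-1|<1+\lambda$, its Taylor series at $z=1$ converges at $z=-s$. By monotone convergence,
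\[
\infty>\zeta(-s)=\sum_{m=0}^\infty\frac{(1+s)^m}{m!}
\int_\Theta\Phi\,(-\log\Phi)^m\dd X\dd Y=I(s).\qedhere
\]
\end{proof}

For the second lemma, divide the entries of $(X,Y)$ into two groups $u$ and $v$, where $u$
consists of $d\geqq1$ entries.

\begin{lem}\label{lem:slice}
Suppose that, for every $v$ in a set of positive measure, there are $u_v$ and $\delta_v>0$
such that $\Phi(u_v,v)=0$ and $u_v+[0,\delta_v]^d\subset K^d$. Then $\lambda\leqq d/2$.
\end{lem}

\begin{proof}
The polynomial map $XY-AB$ is Lipschitz on the bounded set $\Theta$, say with constant $C$.
For each such $v$ we therefore have $\Phi(u,v)^{1/2}\leqq C\|u-u_v\|$, and
\[
\int_{K^d}\Phi(u,v)^{-d/2}\dd u\geqq C^{-d}\int_{[0,\delta_v]^d}\|w\|^{-d}\dd w=\infty,
\]
because $\int_0^{\delta_v} r^{-d}\,r^{d-1}\dd r=\infty$. Integration over $v$ gives
$I(d/2)=\infty$, and Lemma \ref{lem:int} applies.
\end{proof}

\section{Proof of Main Theorem}

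\begin{proof}[Proof of Main Theorem]
(Step 1) The upper bound.

Transposing all matrices if necessary, we assume $M\leqq N$. Let $v$ consist of the entries
$x_{11},\ldots,x_{1H_0}$ of $X$ and the block $Y'$ formed by the last $H-H_0$ rows of $Y$.
The number of remaining entries is
\[
d=H(M+N)-H_0-(H-H_0)N=(H-H_0)M+H_0(M+N-1).
\]
Given $v$, put $T=\mathrm{diag}(x_{11}/a_{11},\ldots,x_{1H_0}/a_{1H_0})$ and
\[
X=\begin{pmatrix}AT&O\end{pmatrix},\qquad
Y=\begin{pmatrix}T^{-1}B\\ Y'\end{pmatrix}.
\]
This pair has the prescribed entries $v$, and $XY=AB$. If each $x_{1k}$ is close enough to
$a_{1k}$, the entries of $AT$ and $T^{-1}B$ are interior to $K$ by (A1). The entries of the
zero block $O$ can be increased within $K$ by (A2). Since $Y'\in\Mat(H-H_0,N,K)$ is
arbitrary, these $v$ form a set of positive measure. Lemma \ref{lem:slice} gives
$\lambda\leqq d/2$.

\medskip
\noindent(Step 2) The equality for $H=H_0=1$.

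Now $d=M+N-1$ and $\Phi=\sum_{i,j}f_{ij}^2$, where $f_{ij}=x_iy_j-a_ib_j$.
By Lemma \ref{lem:int}, it suffices to show $I(s)<\infty$ for $0<s<d/2$.

Where $x_1y_1\leqq a_1b_1/2$, we have $\Phi\geqq(a_1b_1/2)^2$, so the integrand is bounded.
On the rest of $\Theta$, both $x_1$ and $y_1$ exceed $c=a_1b_1/(2L)$, where $L=\max K$.
There, for fixed $x_1$, we make the change of variables
\[
(y_1,\ldots,y_N,x_2,\ldots,x_M)\longmapsto
w=(f_{11},\ldots,f_{1N},f_{21},\ldots,f_{M1})\in\mathbb{R}^d .
\]
It is injective, and its Jacobian matrix is triangular with determinant
$x_1^Ny_1^{M-1}\geqq c^d$. Moreover $\|w\|^2\leqq\Phi\leqq R^2$ for a constant $R$.
Hence this part of $I(s)$ is at most
\[
L\,c^{-d}\int_{\|w\|\leqq R}\|w\|^{-2s}\dd w,
\]
which is finite because $2s<d$.
\end{proof}

\begin{rem}
It is also shown in {\rm\cite{HW}} that the bound is exact for $H_0=0$, that is, for $AB=O$.
This needs no blow-up either. Step 1 applies unchanged. If $x_k$ are the columns of $X$ and
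$y_k$ the rows of $Y$, then non-negativity gives
\[
\Phi\geqq\max_k\|x_k\|^2\|y_k\|^2\geqq\prod_{k=1}^H\bigl(\|x_k\|\,\|y_k\|\bigr)^{2/H}.
\]
Thus $I(s)<\infty$ whenever $2s/H<\min\{M,N\}$, and $\lambda=H\min\{M,N\}/2$.
\end{rem}

\section{Discussion}

We add comments on three points.

\subsection{Relationship with the Original Proof}

First, we identify what is retained from \cite{HW} and what is removed. Two ideas are
retained. One is to match $H_0$ components with the true ones and let the others vanish.
The other is to use the first row and column of $XY-AB$ as coordinates when $H=H_0=1$.

The longest part of the original proof is an induction, which bounds every $f_{ij}^2$ by a
constant multiple of $\|w\|^2$ \cite[Lemma 3.3]{HW}. That estimate serves only to bound
$\lambda$ from above. Step 1 does this for all $H$ and $H_0$ together, so Step 2 needs only
the trivial inequality $\|w\|^2\leqq\Phi$. The blow-ups, the separate treatment of $H=H_0$,
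and the additivity of RLCTs disappear as well.

\subsection{Conditions on the Parameter Set}\label{sec:assume}

Second, we explain why (A1) and (A2) belong to the statement. The only condition printed in
\cite{HW} that links $K$ to the true factors is that $xy=ab$ for some $x,y\in K$ and
$a,b\in K_0$, where $K_0$ is a compact set of positive numbers containing the entries of $A$
and $B$. The following examples with $M=N=H_0=1$ satisfy that condition.
\begin{itemize}
\item $H=1$, $K=[0,1]$, $A=B=1$. Only (A1) fails.
\item $H=2$, $K=[1,2]$, $A=B=\sqrt2$. Only (A2) fails.
\end{itemize}
In both, $|XY-AB|$ is at least the distance from $(X,Y)$ to the corner
$(1,\ldots,1)\in\mathbb{R}^{2H}$ in the maximum norm. Thus $I(s)<\infty$ for $s<H$, and
$\lambda\geqq H$, whereas the formula of the Main Theorem gives $H/2$.

Moreover, when $K$ is a finite union of intervals, the two conditions exclude no case in
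which the argument of \cite{HW} is valid. For $H>H_0$, that argument needs $\|XY\|^2$ to have
a finite RLCT. This forces (A2), since otherwise $\|XY\|$ is bounded away from $0$ almost
everywhere.

The argument also applies the case $H=H_0=1$ to each column $a$ of $A$ and the corresponding
row $b$ of $B$. The zeros in that case are the points $(ta,b/t)$ lying in $\Theta$.
If there are infinitely many, one of them is interior, because $K$ has finitely many boundary
points. Replacing $(a,b)$ by it gives (A1) for this component and does not change $AB$.
If there are finitely many, then near each zero $(x,y)$ the set $\Theta$ is a translate of a
closed cone containing neither of $\pm(x,-y)$. These vectors span the kernel of the
derivative of the product map, so $\Phi$ is locally at least a positive multiple of the
squared distance to $(x,y)$. Then $I(s)<\infty$ for all $s<(M+N)/2$, and the required value
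$(M+N-1)/2$ is false.

\subsection{Tightness of the Upper Bound}

Third, we note that a non-diagonal $T$ in Step 1 gives a smaller bound.

\begin{prop}\label{prop:sharp}
Under {\rm(A1)} and {\rm(A2)},
\[
\lambda\leqq\frac12\min\bigl\{H(M-\rank A)+H_0N,\ H(N-\rank B)+H_0M\bigr\}.
\]
\end{prop}

\begin{proof}
By transposition, it suffices to prove the first bound. Let $A_1$ consist of $\rank A$
linearly independent rows of $A$, and let $S$ be a right inverse of $A_1$. Take
$v=(X_1,Y')$, where $X_1$ consists of the same rows of $X$, and $Y'$ is as in Step 1. There
remain $d=H(M-\rank A)+H_0N$ entries.

Put $T_0=(E\ \ \varepsilon J)$, where $E$ is the identity matrix of size $H_0$ and $J$ is the
$H_0\times(H-H_0)$ matrix of ones. For $X_1$ near $A_1T_0$, define
\[
T=(T_1\ \ T_2)=T_0+S(X_1-A_1T_0),\qquad X=AT,\qquad
Y=\begin{pmatrix}T_1^{-1}(B-T_2Y')\\ Y'\end{pmatrix},
\]
where $T_1$ is square. Since $A_1T=X_1$, this pair has the prescribed entries $v$. Since
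$TY=B$, it satisfies $XY=AB$. At $X_1=A_1T_0$ we have $X=(A\ \ \varepsilon AJ)$, and the
upper block of $Y$ is $B-\varepsilon JY'$. Fix $\varepsilon>0$ so small that all their
entries are interior to $K$ for every $Y'\in\Mat(H-H_0,N,K)$. By continuity and compactness,
this persists for all $X_1$ near $A_1T_0$. Lemma \ref{lem:slice} gives $\lambda\leqq d/2$.
\end{proof}

In particular, the inequality of the Main Theorem is strict whenever $H>H_0\geqq1$.
If $\rank(AB)=H_0$, the proposition reads
\[
\lambda\leqq\frac12\left[(H-H_0)(\min\{M,N\}-H_0)+H_0(M+N-H_0)\right].
\]
The same expression occurs for reduced rank regression when $M$ and $N$ are far apart
\cite{Aoyagi}. It is smaller than the bound of \cite{HME} by $H_0(H-H_0)/2$. If
$\rank(AB)<H_0$, the bound of \cite{HME} may be the better one.

\section{Conclusion}

We proved the upper bound of Hayashi and Watanabe for the RLCT of NMF, together with its
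case of equality, from the integrability of $\|w\|^{-2s}$ near the origin. The same count
of free entries also gives a smaller bound. It does not determine the RLCT when the rank of
the true matrix is less than its non-negative rank, and we leave that case for future study.

\begin{thebibliography}{99}

\bibitem{Paatero}
P.~Paatero, U.~Tapper, Positive matrix factorization: A non-negative factor model with
optimal utilization of error estimates of data values, Environmetrics 5 (1994) 111--126.

\bibitem{Lee}
D.~D.~Lee, H.~S.~Seung, Learning the parts of objects by non-negative matrix factorization,
Nature 401 (1999) 788--791.

\bibitem{Watanabe}
S.~Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press,
2009.

\bibitem{Aoyagi}
M.~Aoyagi, S.~Watanabe, Stochastic complexities of reduced rank regression in Bayesian
estimation, Neural Networks 18 (2005) 924--933.

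\bibitem{Drton}
M.~Drton, M.~Plummer, A Bayesian information criterion for singular models, Journal of the
Royal Statistical Society, Series B 79 (2017) 323--380.

\bibitem{HW}
N.~Hayashi, S.~Watanabe, Upper bound of Bayesian generalization error in non-negative matrix
factorization, Neurocomputing 266 (2017) 21--28; arXiv:1612.04112.

\bibitem{HW2}
N.~Hayashi, S.~Watanabe, Tighter upper bound of real log canonical threshold of non-negative
matrix factorization and its application to Bayesian inference, IEEE Symposium Series on
Computational Intelligence, 2017.

\bibitem{Hayashi}
N.~Hayashi, Variational approximation error in non-negative matrix factorization,
Neural Networks 126 (2020) 65--75; arXiv:1809.02963.

\bibitem{HME}
N.~Hayashi, Y.~Maeda, Y.~Esaki, Singularities of non-negative matrix factorization and their
application to Bayesian inference, arXiv:2609.34043, 2026.

\bibitem{Kurumadani}
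Y.~Kurumadani, Real log canonical thresholds at non-singular points, arXiv:2408.13030, 2024.

\bibitem{Lin}
S.~Lin, Ideal-theoretic strategies for asymptotic approximation of marginal likelihood
integrals, arXiv:1003.5338.

\bibitem{Widder}
D.~V.~Widder, The Laplace Transform, Princeton University Press, 1941.

\end{thebibliography}

\end{document}
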